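# On Blocking the Shortest Paths of the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that deleting any $o(2^d/\sqrt d)$ vertices from the $d$-dimensional hypercube leaves almost all pairs of vertices, and almost all antipodal pairs, at their original distance. More generally, if a $\mu$ fraction of the vertices is deleted, then all but an $O(\mu\sqrt j)$ fraction of the uniform demand between pairs at distance $j$ can still be routed fractionally along geodesics, with no increase in the load of any edge. We determine the worst-case loss up to a constant factor for all $d$, $j$ and $\mu$. The upper bound comes from a version of the Eldan–Gross isoperimetric inequality for edge sets that need not disconnect anything.

## 1. Introduction

The *hypercube* $Q_d=(V,E)$ has vertex set $V=\{0,1\}^d$, and a *dimension-$a$ edge* joins two vertices that differ only in coordinate $a$. A *geodesic* is a shortest path of $Q_d$, that is, a path that uses each dimension at most once. Two vertices at distance $d$ form an *antipodal pair*. A set of edges or vertices *disconnects* a pair if it meets every path between them, endpoints included. We say that it *blocks* the pair if it meets every geodesic between them.

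Chawla, Krauthgamer, Kumar, Rabani and Sivakumar [2] based their hardness results for MULTICUT and SPARSEST-CUT on the cost of disconnecting antipodal pairs. Their key lemma says that a cheap edge set that disconnects many such pairs contains a noticeable fraction of the edges of some dimension. We ask whether it is cheaper to block the pairs than to disconnect them.

The question is starkest for vertices. The middle layer has density $\Theta(1/\sqrt d)$ and disconnects all antipodal pairs. A geodesic has at most $d+1$ vertices, so counting shows only that a set blocking all these pairs has density $\Omega(1/d)$.

We prove that the middle layer is optimal up to a constant factor. In fact, for every distance and every number of deleted vertices, the largest number of pairs that can be blocked is within a constant factor of the largest number that can be disconnected. The lemma of [2] also holds for blocking, up to the constant in its exponent. Both statements follow from one theorem about multicommodity flow.

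### 1.1. Known results on cuts and faults in the hypercube

Disconnecting sets are well understood. Harper [8] solved the vertex-isoperimetric problem. Kahn, Kalai and Linial [11] proved the influence inequality used in [2]. Talagrand [18] bounded the variance of a Boolean function by the expected square root of its sensitivity. He later conjectured a common strengthening of these last two results [19], which Eldan and Gross [6] proved.

The work closest to ours is that of Eldan, Kindler, Lifshitz and Minzer [7]. They give a Fourier-analytic proof of the Eldan–Gross inequality, and a robust form in which each boundary edge is charged to just one endpoint. Such charging was used earlier by Khot, Minzer and Safra [13] for directed isoperimetry. Directed isoperimetry is related to routing along monotone paths [1], but there the router may choose which source is matched with which sink. Here the pairs are prescribed.

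Routing in faulty hypercubes has been studied for small numbers of worst-case faults [3, 5], for random faults [10], and for random capacities [16]. Leader and Long [14] proved that a subgraph of average degree $k$ contains a geodesic of length at least $k$. For an arbitrary vertex set of density $\mu$, the best earlier bound we know on the fraction of blocked pairs at distance $j$ is the union bound $(j+1)\mu$. Converting isoperimetry into flows by the Leighton–Rao theorem [15] loses a factor of order $\log|V|=d$, and does not produce geodesics.

### 1.2. Blocking without disconnecting

A cheap set can block every antipodal pair and leave the cube connected. In $Q_4$, keep only the Hamiltonian path given by the reflected Gray code. Every other edge of this path has the same dimension, so it contains no geodesic with four edges. Its product with $Q_{d-4}$ is a connected spanning subgraph of $Q_d$ with no antipodal geodesic. Only $\frac{17}{8}2^{d-1}$ edges have been removed, compared with $2^{d-1}$ for a single dimension.

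Thus a blocking set need not define any Boolean function to which the inequalities above could be applied.

### 1.3. Our results

For $1\le j\le d$, let $D_j$ be the set of unordered pairs at distance $j$. Spreading one unit of flow evenly over the geodesics of each pair puts load
$$\Lambda_j=\frac{j|D_j|}{|E|}=\binom{d-1}{j-1}$$
on every edge. No flow that serves all of $D_j$ has smaller maximum load.

A *routing of $D_j$ with loss $\varepsilon$ and congestion $c$* is a fractional flow on geodesics that sends at most one unit between each pair of $D_j$, sends at least $(1-\varepsilon)|D_j|$ units in total, and puts load at most $c\Lambda_j$ on every edge. If such a routing avoids a set, then the set blocks at most an $\varepsilon$ fraction of $D_j$.

**Theorem 1.1.** *Let $1\le j\le d$ and $1\le n\le 2^d$ be integers, and put*
$$\mu=\frac n{2^d},\qquad \Phi=\mu\cdot\min\left\{\sqrt j,\ \sqrt{\frac{d}{\ln\left(e+1/(d\mu^2)\right)}}\right\}.$$

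*(a) For every set $W$ of $n$ vertices, there is a routing of $D_j$ that avoids $W$, with loss $O(\Phi)$ and congestion $1$.*

*(b) Some set of $n$ vertices disconnects an $\Omega(\min\{1,\Phi\})$ fraction of $D_j$.*

Throughout the paper, all implied constants are absolute. Part (a) and the example of the middle layer give the following.

**Corollary 1.2.** *The smallest set of vertices that meets every antipodal geodesic of $Q_d$ has size $\Theta(2^d/\sqrt d)$. After any $o(2^d/\sqrt d)$ vertices are deleted, a $1-o(1)$ fraction of $D_j$ remains at distance $j$, uniformly in $j$.*

We turn to a nonempty edge set $M$. As in [2], the *influence* $I_a$ is the fraction of dimension-$a$ edges that lie in $M$. Charge each edge of $M$ to one of its endpoints, and let $s(x)$ be the number of edges charged to $x$. Define
$$T(M)=\min_{\text{chargings}}\ \mathbb E_x\sqrt{s(x)},\qquad K(M)=\ln\Big(e+\frac1{\sum_a I_a^2}\Big).$$

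**Theorem 1.3.** *For every nonempty $M\subseteq E$ and every $1\le j\le d$, there is a routing of $D_j$ that avoids $M$, with congestion $2$ and loss*
$$O\Big(T(M)\cdot\min\big\{\sqrt{j/d},\ K(M)^{-1/2}\big\}\Big).$$

If $M$ is the edge boundary of $f:V\to\{0,1\}$, then it blocks every pair with $f(x)\ne f(y)$. Averaging over the distance between two independent vertices gives $\operatorname{Var}(f)=O(T(M)/\sqrt{K(M)})$. So Theorem 1.3 contains the robust Eldan–Gross inequality of [7], which our proof does not use. It also extends [2, Lemma 2.3] to blocking sets.

**Corollary 1.4.** *If $M\subseteq E$ blocks at least a $\beta>0$ fraction of the antipodal pairs and $\sum_aI_a\le\beta L$, then $\max_aI_a\ge 2^{-O(L)}$.*

### 1.4. Preliminaries

**Notation.** Expectations and norms of functions refer to the uniform measure. We write $\mathbb E_k$ for the expectation over a uniform ordered pair $(x,y)$ at distance $k$. The vertex $x^a$ is $x$ with coordinate $a$ flipped, and $\nabla_af(x)=f(x)-f(x^a)$. The Euclidean norm of a vector $z$ is $|z|$, and $z_+=\max\{z,0\}$ for real $z$.

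**Noise.** The operator $P_t$ multiplies the Fourier coefficient $\hat f(S)$ by $e^{-t|S|}$. It is a self-adjoint averaging operator that preserves expectations and commutes with coordinate flips. It acts on vector-valued functions entry by entry. We use the identity
$$\sum_a\|\nabla_af\|_2^2=4\sum_S|S|\,\hat f(S)^2\tag{1}$$
and the Bonami–Beckner hypercontractive inequality
$$\|P_tf\|_2\le\|f\|_{1+e^{-2t}}.\tag{2}$$
Both can be found in [17].

**Organization.** Section 2 proves a routing statement for edge and vertex faults together, which includes Theorem 1.3. Section 3 proves Theorem 1.1, and Section 4 proves Corollary 1.4.

## 2. Routing along the surviving geodesics

Fix a set $W\subseteq V$ of density $\mu$, possibly empty, and a nonempty set $M\subseteq E$ that contains every edge meeting $W$. Call a geodesic *alive* if it has no vertex in $W$ and no edge in $M$. Let $c=1$ if every edge of $M$ meets $W$, and $c=2$ otherwise. Write $T=T(M)$ and $K=K(M)$.

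**Proposition 2.1.** *For every $1\le j\le d$, there is a routing of $D_j$ on alive geodesics with congestion $c$ and loss*
$$\varepsilon=2\mu+O\Big(T\cdot\min\big\{\sqrt{j/d},\ K^{-1/2}\big\}\Big).$$

Theorem 1.3 is the case $W=\emptyset$.

The proof lengthens geodesics one dimension at a time. A new dimension can be added at either end, so a step fails only if it is forbidden at both ends. This alone is not enough, since in a region crowded with faults both ends fail often.

We therefore give each pair a weight $v(x)v(y)$, where $v$ fades to zero in crowded regions. Because there are two ends, the cost of varying the weight is quadratic in the gradient of $v$ (Section 2.2). For each scale of distances we define $v$ by a fixed-point equation that keeps this quadratic cost small (Section 2.4).

Some ingredients are familiar. The passage from one distance to the next is a discrete form of the interpolation in semigroup proofs of influence inequalities [4]. The combination of (2) with Hölder's inequality follows [4, 12], and a sum over dyadic scales also appears in [7].

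### 2.1. The dual program

Given edge lengths $\ell:E\to[0,\infty)$ with average $\bar\ell$, define
$$r(x,y)=\max_\gamma\,(1-\ell(\gamma))_+,\qquad R(k)=\mathbb E_k\,r(x,y).$$
The maximum is over alive geodesics $\gamma$ from $x$ to $y$, and is $0$ if there are none. Single vertices count as geodesics, so $R(0)=1-\mu$.

Consider the linear program that maximizes the total flow on alive geodesics, subject to at most one unit per pair of $D_j$ and at most $c\Lambda_j$ units per edge. Its dual minimizes
$$\sum_{\{x,y\}\in D_j}z_{xy}+c\Lambda_j\sum_e\ell(e)$$
over $z,\ell\ge0$ such that $z_{xy}+\ell(\gamma)\ge1$ for every alive geodesic $\gamma$ from $x$ to $y$. These constraints force $z_{xy}\ge r(x,y)$, so the dual objective is at least $|D_j|\,(R(j)+cj\bar\ell)$. It therefore suffices to prove that, for every $\ell$,
$$1-R(j)\le\varepsilon+cj\bar\ell.\tag{3}$$
We fix $\ell$ for the rest of the section.

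### 2.2. Extending a geodesic at either end

Let $v:V\to[0,1]$ be any weight function, and put $F(x,y)=r(x,y)v(x)v(y)$. Define
$$g_a(x)=\begin{cases}|v(x)-v(x^a)|&\text{if }\{x,x^a\}\notin M,\\ v(x)+v(x^a)&\text{if }\{x,x^a\}\in M.\end{cases}$$
Since $g_a$ does not depend on coordinate $a$, we may also regard it as a function on $\{0,1\}^{d-1}$.

**Lemma 2.2.** *Let $e=\{x_0,x_1\}$ and $e'=\{y_0,y_1\}$ be dimension-$a$ edges, where $x_i$ and $y_i$ have $a$-th coordinate $i$. Then*
$$F(x_0,y_0)+F(x_1,y_1)-F(x_0,y_1)-F(x_1,y_0)\le g_a(x_0)g_a(y_0)+c\big(\ell(e)+\ell(e')\big).$$

*Proof.* Denote the left side by $\Delta$, and write $r_{ik}=r(x_i,y_k)$, $v_i=v(x_i)$ and $w_i=v(y_i)$. A geodesic from $x_i$ to $y_i$ does not use dimension $a$, so adding a dimension-$a$ edge at either end gives a geodesic. An alive geodesic stays alive if the new edge is outside $M$. Hence
$$e'\notin M\ \Rightarrow\ r_{ii}-r_{i,1-i}\le\ell(e'),\qquad e\notin M\ \Rightarrow\ r_{ii}-r_{1-i,i}\le\ell(e).\tag{4}$$

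*Neither edge is in $M$.* Regard the states $00$ and $11$ as sources with supplies $v_0w_0$ and $v_1w_1$. Regard $01$ and $10$ as sinks with capacities $v_0w_1$ and $v_1w_0$. Let $B$ be the total supply, $B'$ the total capacity, and $Z=\max\{B,B'\}$. We may assume $Z>0$.

From each source to each sink, ship the product of the supply and the capacity, divided by $Z$. No supply or capacity is exceeded. The amount left unshipped is
$$B-BB'/Z=(B-B')_+\le|v_0-v_1|\,|w_0-w_1|.$$
The shipments $00\to01$ and $11\to10$ total $(v_0^2+v_1^2)w_0w_1/Z\le B/Z\le1$. By symmetry, the other two shipments also total at most $1$.

Since $0\le r\le1$, the quantity $\Delta$ is at most the unshipped amount plus the sum, over shipments, of the amount shipped times the drop in $r$. By (4), that sum is at most $\ell(e')+\ell(e)$.

*Exactly one edge is in $M$.* By symmetry, suppose it is $e$. Then
$$\Delta=\sum_{i=0,1}v_i\big(r_{ii}w_i-r_{i,1-i}w_{1-i}\big).$$
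By (4), term $i$ is at most $v_i|w_0-w_1|+\ell(e')$. This proves the claim when $c=2$. When $c=1$, some $x_i$ lies in $W$. Then $r_{ii}=0$ and term $i$ is nonpositive, so $\ell(e')$ is paid only once.

*Both edges are in $M$.* Here $\Delta\le v_0w_0+v_1w_1\le(v_0+v_1)(w_0+w_1)$. □

For a function $g$ on $\{0,1\}^{d-1}$, let $A_k(g)$ be the average of $g(x)g(y)$ over the pairs at distance $k$ in that cube.

Choose $a$ uniformly, and let the remaining coordinates of $e$ and $e'$ be a uniform pair at distance $k$. For a uniform bit $i$, the pair $(x_i,y_i)$ is uniform at distance $k$ in $Q_d$, and $(x_i,y_{1-i})$ is uniform at distance $k+1$. Each of $e$ and $e'$ is a uniform edge. Averaging Lemma 2.2 thus gives, for $0\le k<d$,
$$\mathbb E_kF-\mathbb E_{k+1}F\le\frac1{2d}\sum_aA_k(g_a)+c\bar\ell.\tag{5}$$

### 2.3. Spheres and noise

We will sum (5) over a dyadic range of distances. The next lemma bounds the resulting sum by a single noise operator.

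**Lemma 2.3.** *Let $J$ and $J'$ be integers with $1\le J\le J'\le\min\{2J-1,\lceil d/2\rceil\}$, and put $t=J/(4d)$. Every $g:\{0,1\}^{d-1}\to[0,\infty)$ satisfies*
$$\frac1{2d}\sum_{k=J-1}^{J'-1}A_k(g)\le32\,t\,\|P_tg\|_2^2.$$

*Proof.* Let $y$ be obtained from a uniform $x$ by flipping each coordinate independently with probability $p$. Then $\mathbb E\,g(x)g(y)$ equals
$$N(p)=\sum_{k=0}^{d-1}\binom{d-1}kp^k(1-p)^{d-1-k}A_k(g)=\sum_S(1-2p)^{|S|}\hat g(S)^2.$$
On the interval $\mathcal I=[t,\min\{32t,1-t\}]$ we have $|1-2p|\le e^{-2t}$. Therefore $\int_{\mathcal I}N(p)\,dp\le32t\|P_tg\|_2^2$.

The function $d\binom{d-1}kp^k(1-p)^{d-1-k}$ is the density of the $(k+1)$-st smallest of $d$ independent uniform points in $[0,1]$. Call this point $U$. Its mean is $(k+1)/(d+1)$. If $J\le k+1\le J'$, then also $d-k\ge J$, and Markov's inequality gives
$$\Pr[U<t]\le\frac{dt}{k+1}\le\frac14,\qquad\Pr[U>1-t]\le\frac{dt}{d-k}\le\frac14,\qquad\Pr[U>32t]\le\frac{2J/d}{32t}=\frac14.$$
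The right endpoint of $\mathcal I$ is one of $1-t$ and $32t$, so $\Pr[U\in\mathcal I]\ge1/2$. All the $A_k(g)$ are nonnegative, and hence $\int_{\mathcal I}N(p)\,dp\ge\frac1{2d}\sum_{k=J-1}^{J'-1}A_k(g)$. □

We have $0\le r(x,y)-F(x,y)\le(1-v(x))+(1-v(y))$. Summing (5) and applying Lemma 2.3, we obtain, for $J,J',t$ as in that lemma and every weight function $v$,
$$R(J-1)-R(J')\le2\,\mathbb E(1-v)+32\,t\sum_a\|P_tg_a\|_2^2+c(J'-J+1)\bar\ell.\tag{6}$$
The left side does not involve $v$, so we may choose a different $v$ for each $J$.

### 2.4. Choosing the weights

Fix a charging that attains $T$. Let $m_a(x)=1$ if the edge $\{x,x^a\}$ is in $M$ and is charged to $x$, and let $m_a(x)=0$ otherwise. The vector $m=(m_1,\dots,m_d)$ satisfies $\mathbb E|m|=T$ and $\mathbb Em_a=I_a/2$. Put
$$\sigma=|\mathbb Em|=\tfrac12\Big(\sum_aI_a^2\Big)^{1/2},\qquad\kappa=\big(\ln(1/\sigma)\big)_+.$$
Then $\sigma\le T$ by convexity, and $K\le2(1+\kappa)$.

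**Lemma 2.4.** *For every $0<t\le1$, there is a weight function $v:V\to[0,1]$ such that*
$$\mathbb E(1-v)+t\sum_a\|P_tg_a\|_2^2\le37\,T\sqrt t\,e^{-\kappa t/6}.$$

*Proof.* Put $\theta=\tanh(t/2)\ge t/3$ and $\lambda=e^{\kappa\theta/2}/\sqrt t\ge1$. The map $v\mapsto(1-|P_t(vm)|/\lambda)_+$ is continuous and sends $[0,1]^V$ into itself. By Brouwer's theorem it has a fixed point. So there is a $v$ with
$$v=\Big(1-\frac{|P_tu|}\lambda\Big)_+,\qquad\text{where }u=vm.$$
We draw four consequences from this equation.

First, $1-v\le|P_tu|/\lambda\le P_t|m|/\lambda$. Therefore
$$\mathbb E(1-v)\le T/\lambda.\tag{7}$$

Second, $|P_tu|<\lambda$ wherever $v>0$. By self-adjointness and the Cauchy–Schwarz inequality in $\mathbb R^d$,
$$X:=\sum_a\|P_{t/2}u_a\|_2^2=\mathbb E\big[v\,\langle m,P_tu\rangle\big]\le\lambda\,\mathbb E|m|=\lambda T.\tag{8}$$

Third, the map $z\mapsto(1-|z|/\lambda)_+$ is $(1/\lambda)$-Lipschitz, so $|\nabla_av|\le|\nabla_aP_tu|/\lambda$. Using (1), the bound $|S|e^{-t|S|}\le1/(2t)$, and (8), we get
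$$\sum_a\|\nabla_av\|_2^2\le\frac4{\lambda^2}\sum_b\sum_S|S|e^{-2t|S|}\hat u_b(S)^2\le\frac{2X}{t\lambda^2}\le\frac{2T}{t\lambda}.\tag{9}$$

Fourth, apply (2) at time $t/2$ to the function $P_{t/2}u_a$. Since $1/(1+e^{-t})=\theta+(1-\theta)/2$ and $0\le u_a\le m_a$, interpolation between the $1$-norm and the $2$-norm gives
$$\|P_tu_a\|_2\le\|P_{t/2}u_a\|_{1+e^{-t}}\le(\mathbb Em_a)^\theta\,\|P_{t/2}u_a\|_2^{1-\theta}.$$
Square, sum over $a$, and apply Hölder's inequality. As $\sigma\le T$ and $\lambda\ge1$,
$$\sum_a\|P_tu_a\|_2^2\le\sigma^{2\theta}(\lambda T)^{1-\theta}\le\lambda T\sigma^\theta.$$
The same sum is also at most $X\le\lambda T$. Hence
$$\sum_a\|P_tu_a\|_2^2\le\lambda Te^{-\kappa\theta}.\tag{10}$$

It remains to bound $g_a$. If $\{x,x^a\}\in M$ is charged to $x$, then $v(x)+v(x^a)\le2u_a(x)+|\nabla_av(x)|$. So in all cases
$$0\le g_a(x)\le|\nabla_av(x)|+2u_a(x)+2u_a(x^a).$$
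The operator $P_t$ preserves order, contracts the $2$-norm and commutes with flips. Thus $\|P_tg_a\|_2\le\|\nabla_av\|_2+4\|P_tu_a\|_2$. Now (7), (9) and (10) yield
$$\mathbb E(1-v)+t\sum_a\|P_tg_a\|_2^2\le\frac T\lambda+\frac{4T}\lambda+32\,t\lambda Te^{-\kappa\theta}=37\,T\sqrt t\,e^{-\kappa\theta/2}.$$
The lemma follows because $\theta\ge t/3$. □

### 2.5. Summing over the scales

Let $0\le i\le\lceil j/2\rceil$. For each power of two $J\le i$, apply (6) with $J'=\min\{2J-1,i\}$, using the weight function that Lemma 2.4 provides for $t_J=J/(4d)$. The left sides telescope, and we obtain
$$1-R(i)\le\mu+ci\bar\ell+O(T)\sum_J\sqrt{t_J}\,e^{-\kappa t_J/6}.$$

The numbers $t_J$ double at each step, so the last sum is $O(\sqrt{j/d})$, and in particular $O(1)$. If $\kappa\ge1$, it is also $O(\kappa^{-1/2})$. Indeed, the terms with $t_J\le1/\kappa$ are dominated by a geometric series with that sum, and the others total at most $\kappa^{-1/2}\sum_{h\ge0}2^{(h+1)/2}e^{-2^h/6}$. Since $K\le2(1+\kappa)$, we conclude that
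$$1-R(i)\le\mu+ci\bar\ell+O\Big(T\cdot\min\big\{\sqrt{j/d},\,K^{-1/2}\big\}\Big).\tag{11}$$

Finally, take a uniform pair $(x,y)$ at distance $j$. Obtain $z$ from $x$ by flipping a uniformly chosen set of $\lfloor j/2\rfloor$ coordinates on which $x$ and $y$ differ. The pairs $(x,z)$ and $(z,y)$ are uniform at distances $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. Alive geodesics for these two pairs concatenate to an alive geodesic from $x$ to $y$, so
$$1-r(x,y)\le(1-r(x,z))+(1-r(z,y)).$$
Taking expectations and applying (11) twice proves (3), and with it Proposition 2.1. □

## 3. Blocking by vertices

This section proves Theorem 1.1. Write
$$H=\ln\big(e+1/(d\mu^2)\big),\qquad h=\min\big\{\sqrt j,\sqrt{d/H}\big\},$$
so that $\Phi=\mu h$.

*Proof of part (a).* Let $M$ be the set of edges that meet $W$, so that $c=1$. Charging each edge to an endpoint in $W$ shows that $T\le\mu\sqrt d$. Also $I_a\le2\mu$ for every $a$, and hence $H\le K+\ln4\le3K$. Proposition 2.1 gives a routing with congestion $1$ and loss $2\mu+O(\mu h)$.

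Since $\mu\ge2^{-d}$, we have $H\le2d$ and $h\ge1/\sqrt2$. The loss is therefore $O(\mu h)$. □

*Proof of part (b).* Any set of $n$ vertices disconnects the pairs with an endpoint in it, which form at least a $\mu$ fraction of $D_j$. So we may assume $h\ge24$. Put $q=\lceil h/2\rceil$. Then
$$12\le q\le h\le\sqrt d,\qquad q-1\le\sqrt j/2.$$

Let $\operatorname{wt}(x)$ denote Hamming weight, and put $\pi(i)=\Pr[\operatorname{wt}(x)=i]$ and $\Pi(i)=\Pr[\operatorname{wt}(x)\le i]$. Let $b$ be the largest integer in $\{0,\dots,d\}$ with $\Pi(b)\le\mu q$. It exists because $\Pi(0)\le\mu$. Divide the vertices of weight at most $b$ into $q$ classes according to their weight modulo $q$. Some class has density at most $\mu$. Let $W$ be a set of $n$ vertices containing that class.

Suppose that
$$\operatorname{wt}(x)\le b-q+1\qquad\text{and}\qquad\operatorname{wt}(y)-\operatorname{wt}(x)\ge\sqrt j/2.$$
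Then every path from $x$ to $y$ visits $q$ consecutive weights that are at most $b$, and so it meets $W$.

Condition on the set $S$ of $j$ coordinates where $x$ and $y$ differ. Then $x$ is uniform, and $\operatorname{wt}(y)-\operatorname{wt}(x)=\sum_{a\in S}(1-2x_a)$. This sum is symmetric, with second moment $j$ and fourth moment at most $3j^2$. By the Paley–Zygmund inequality, it is at least $\sqrt j/2$ with probability at least $3/32$. Both displayed events are decreasing in $x$, so they are nonnegatively correlated by Harris's inequality [9]. Thus $W$ disconnects at least a $\frac3{32}\Pi(b-q+1)$ fraction of $D_j$.

If $b=d$, then $\Pi(b-q+1)\ge1/2$ and we are done. Otherwise put $b'=b+1$, so that $\Pi(b')>\mu q$. If $b'<d/2$, Hoeffding's inequality gives
$$\frac{2(d/2-b')^2}d\le\ln\frac1{\mu q}=\ln\frac1{\mu\sqrt d}+\ln\frac{\sqrt d}q\le\frac H2+\frac d{2q^2}\le\frac d{q^2}.$$
So in every case $b'\ge d/2-d/q$. Each integer $i$ with $b'-2q\le i\le b'$ therefore satisfies $i\ge d/2-3d/q\ge d/4$, and
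$$\frac{\pi(i)}{\pi(i-1)}=1+\frac{d-2i+1}i\le1+\frac{28}q.$$
It follows that $\pi(i)\le e^{28}\pi(i-q)$ for $b'-q<i\le b'$. Summing over these $i$ gives $\Pi(b')\le(1+e^{28})\Pi(b'-q)$. Hence $\Pi(b-q+1)=\Omega(\mu q)=\Omega(\Phi)$. □

## 4. Blocking antipodal pairs by edges

This section proves Corollary 1.4. We first take a product to raise the fraction of blocked pairs to a constant.

Let $N=\lceil1/\beta\rceil\le2/\beta$, and view $Q_{Nd}$ as a product of $N$ copies of $Q_d$. Let $M'$ consist of the edges that project to an edge of $M$ in one of the copies. An antipodal geodesic of the product projects to an antipodal geodesic in every copy. Thus $M'$ blocks at least a $1-(1-\beta)^N\ge1/2$ fraction of the antipodal pairs.

The influences of $M'$ are those of $M$, each repeated $N$ times, so they sum to at most $2L$. For any charging, $\mathbb E\,s(x)$ is half of this sum. Hence $T(M')\le\sqrt L$, and Theorem 1.3 at distance $Nd$ gives $K(M')=O(L)$.

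Put $\tau=\max_aI_a$. The squared influences of $M'$ sum to at most $2L\tau$, so $K(M')\ge\ln(1/(2L\tau))$. Therefore $\tau\ge e^{-O(L)}/(2L)\ge2^{-O(L)}$. □

## 5. Concluding remarks

The exponential dependence in Corollary 1.4 is necessary even for disconnecting sets, by the odd variant of the tribes function described in [2, Section 5]. Our results strengthen the structural lemma of that paper, and we do not derive a new inapproximability factor from them.

Two questions remain. The first is whether Corollary 1.2 has an exact form: must every vertex set that meets all antipodal geodesics have at least $\binom d{\lfloor d/2\rfloor}$ elements?

The second is algorithmic. Our proof uses a fixed point and linear programming duality, both over the whole cube. Given membership queries to a set of $o(2^d/\sqrt d)$ faulty vertices, can a surviving geodesic be found for most pairs in time polynomial in $d$?
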